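# One-Bit Covariance Reconstruction in Large Arrays: Exact Error and Optimal Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract**—How accurately can an $M\times M$ covariance matrix $\Sigma$ be recovered from $N$ one-bit snapshots, and with which thresholds? We answer both questions with exact leading constants, letting first $N$ and then $M$ grow. For every well-conditioned $\Sigma$ and all bounded thresholds, the Fisher information for $\Sigma$ equals $\frac12J\otimes J$ up to a relative Hilbert–Schmidt error $O(M^{-1/4})$, where $J$ is the $M\times M$ Fisher information for the mean. This square law yields an estimator with the optimal mean squared error $(\operatorname{tr}J^{-1})^2/N$. When $\Sigma$ has an arbitrary well-conditioned spectrum and uniformly random eigenvectors, the minimum error over all estimators and all threshold sequences is $(\operatorname{tr}\Sigma+M\xi_*)^2/N$, where $\xi_*$ comes from a scalar equation. It is attained by keeping the threshold at zero in all but a fraction $M^{-1/4}$ of the snapshots. Pairwise reconstruction misses this optimum for every non-constant limiting spectrum. Finally, for arbitrary $\Sigma$, no receiver with $M$ comparators has an average efficiency above $4/\pi^2+O(M^{-1/2})$, even with analog combining and feedback.

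## I. Introduction

A receiver that uses a single comparator per channel can afford many channels. Most array processing methods, however, need the covariance matrix of the signal in front of the comparators. With zero thresholds, the arcsine law recovers the correlation coefficients [2]. For weakly correlated channels its variance is $\pi^2/4$ times that of the unquantized estimate. The channel variances are lost, but they can be recovered with a constant non-zero threshold [3] or a random one [4].

Xiao et al. [1] studied how the error depends on the thresholds. For two channels they found a conflict: a variance is estimated best with a threshold near $1.6$ standard deviations, and a covariance with a small one. They proposed known time-varying thresholds and maximum likelihood estimation, applied to one pair of channels at a time, and left the optimization of the thresholds open.

For a large array, neither the best achievable error nor the loss caused by working with pairs was known. The Fisher information is a sum over $2^M$ orthants, whose probabilities have no closed form. Cramér–Rao bounds (CRBs) have therefore been computed for two sensors [5] or replaced by conservative approximations [6]. High-dimensional results give error rates up to constant or logarithmic factors [7]–[9], including minimax rates for Toeplitz matrices near white noise [10]. Such rates cannot rank two designs that differ by a constant.

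In this paper we determine the constant. The contributions are as follows.

1. We prove that the one-bit Fisher information of a large array has the same form as the unquantized one, with $\Sigma^{-1}$ replaced by the information matrix for the mean (Theorem 1).
2. We give a recovery scheme that manipulates only $M\times M$ matrices and attains the CRB to leading order (Theorem 2).
3. For uniformly random eigenvectors, we solve the threshold design problem of [1] over all threshold sequences, including those chosen by feedback (Theorem 3).
4. We show that the classical efficiency $4/\pi^2$ is a limit for all comparator-based receivers and all covariance matrices (Theorem 4).

The scalar equation in Theorem 3 is not new. It is the replica, or message passing, fixed point for recovering a *signal* from signs when its covariance is known [11], [12]; see [13]–[15] for rigorous results on related models. What is new is that it governs the estimation of the covariance itself, uniformly over thresholds. Our proof uses none of these results. Lemma 3 is a multivariate relative of the $2/\pi$ bound of Kipnis and Duchi [16]. Martingales under convex conditioning, which we use for Theorem 4, were used in [17] to bound level-two Fourier weights up to unspecified factors.

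Section II formulates the problem. Sections III, IV and V treat the Fisher information, the recovery scheme and the thresholds. The longer proofs are in the appendices.

### Notation

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and $\langle A,B\rangle=\operatorname{tr}A^TB$. Linear operators on symmetric matrices have trace $\operatorname{Tr}$ and Hilbert–Schmidt norm $\|\cdot\|_{\rm HS}$. The operator $A\otimes A$ maps $H$ to $AHA^T$, and its trace is $\frac12[(\operatorname{tr}A)^2+\operatorname{tr}A^2]$.

The standard normal density, distribution function and tail are $\phi$, $\Phi$ and $Q$. The function
$$\eta(t)=\frac{\phi(t)^2}{\Phi(t)Q(t)}$$
is even and decreasing in $|t|$, with $\eta(0)=2/\pi$ [18].

## II. Preliminaries

### A. Problem Formulation

Let $y(1),\dots,y(N)$ be independent $\mathcal N(0,\Sigma)$ vectors in $\mathbb R^M$, $M\ge2$. We observe
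$$x(t)=\operatorname{sign}(y(t)-v(t)),\tag{1}$$
with known thresholds $v(t)\in\mathbb R^M$. An error $\Delta$ is measured by $\|\Delta\|_W^2=\operatorname{tr}(W\Delta W\Delta)$. The choice $W=I$ gives the Frobenius error, and $W=\Sigma^{-1}$ gives the relative error.

Except in Theorem 4, the eigenvalues of $\Sigma$ and $W$ lie in $[\kappa^{-1},\kappa]$. Rescaling a channel together with its threshold does not change its bits, so the restriction on $\Sigma$ essentially concerns its correlation matrix. The constants $C,c>0$ depend only on $\kappa$ and, when the thresholds satisfy $\|v\|_\infty\le b$, on $b$.

Consider one snapshot with threshold $v$. The score for a shift of the mean of $y$, and its information matrix, are
$$u=u(x)=\Sigma^{-1}\mathbb E[y\mid x],\qquad J=J_v(\Sigma)=\mathbb E[uu^T].\tag{2}$$
The score for a change of $\Sigma$ in the direction $H$ is $\frac12\langle H,S\rangle$, where
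$$S=uu^T-V,\qquad V=\Sigma^{-1}-\Sigma^{-1}\operatorname{Cov}(y\mid x)\Sigma^{-1}.\tag{3}$$
Given $x$, the vector $y$ is a Gaussian restricted to a convex set. Hence $\operatorname{Cov}(y\mid x)\preceq\Sigma$ [19], and $0\preceq V\preceq\Sigma^{-1}$. The Fisher information for $\Sigma$ is the operator
$$\mathcal F_v[H]=\tfrac14\mathbb E[\langle H,S\rangle S].\tag{4}$$
Without quantization it would be $\mathcal F_\infty=\frac12\Sigma^{-1}\otimes\Sigma^{-1}$.

A *schedule* $\nu$ is the distribution of the thresholds over the snapshots. As in [1], we measure it by the CRB multiplied by $N$:
$$R_W(\Sigma,\nu)=\operatorname{Tr}\Big[(W\otimes W)\Big(\int\mathcal F_v\,d\nu(v)\Big)^{-1}\Big].\tag{5}$$
This is infinite if the inverse does not exist. The unquantized value is $(\operatorname{tr}W\Sigma)^2+O(M)$.

### B. A Lower Bound for All Estimators

A *feedback scheme* chooses $v(t)$ from the earlier snapshots and independent randomness, and ends with an arbitrary estimator. Its *local risk* is
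$$\lim_{\delta\to0}\liminf_{N\to\infty}\sup_{\|\Sigma'-\Sigma\|\le\delta}N\,\mathbb E_{\Sigma'}\|\hat\Sigma-\Sigma'\|_W^2 .$$

**Lemma 1.** *Let $B\succ0$ and $A=BWB$, and let $S_v$ be the matrix (3) at threshold $v$. Then*
$$R_W(\Sigma,\nu)\ge\frac{(\operatorname{tr}WB)^4}{\int\mathbb E\|S_v\|_A^2\,d\nu(v)}.\tag{6}$$
*With the integral replaced by a supremum over $v$, the right side is a lower bound for the local risk of every feedback scheme.*

*Proof:* Put $\mathcal W=W\otimes W$ and $\mathcal K=B\otimes B$. The Cauchy–Schwarz inequality gives
$$\operatorname{Tr}(\mathcal{WK})^2\le R_W(\Sigma,\nu)\int\operatorname{Tr}(\mathcal{KWKF}_v)\,d\nu .$$
Here $\operatorname{Tr}(\mathcal{WK})\ge\frac12(\operatorname{tr}WB)^2$ and $\operatorname{Tr}(\mathcal{KWKF}_v)=\frac14\mathbb E\|S_v\|_A^2$. This proves (6).

In a feedback scheme, the total information is the sum of the expected informations of the snapshots. The multivariate van Trees inequality [20], with a smooth prior in the $\delta$-ball, therefore bounds the Bayes risk below by
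$$\frac{\operatorname{Tr}(\mathcal{WK})^2}{N\sup_{v,\Sigma'}\operatorname{Tr}(\mathcal{KWKF}_v(\Sigma'))+O(1)} .$$
The contribution of an orthant to $\mathcal F_v$ is at most the integral over it of the squared unquantized score. Thus $\mathcal F_v(\Sigma')$ extends to a jointly continuous function of $\Sigma'$ and $v\in[-\infty,\infty]^M$, and we may let $\delta\to0$. ∎

### C. Pairwise Approach

The methods of [1], [3] estimate $\Sigma_{ij}$ from channels $i$ and $j$ only.

**Lemma 2.** *For every schedule, the two-channel CRBs of the entries of $\Sigma$, multiplied by $N$, sum to at least $(\pi^2/4-o(1))(\operatorname{tr}\Sigma)^2$ as $M\to\infty$.*

*Proof:* Write $\sigma_i^2=\Sigma_{ii}$. At $\Sigma_{ij}=0$, the information for $\Sigma_{ij}$ in the pair is
$$\frac{\eta(v_i/\sigma_i)\,\eta(v_j/\sigma_j)}{\sigma_i^2\sigma_j^2}\le\frac4{\pi^2\sigma_i^2\sigma_j^2}.$$
By the continuity just noted, the bound holds up to $o(1)$, uniformly in the thresholds, as $\Sigma_{ij}\to0$. Since $\sum_j\Sigma_{ij}^2\le\kappa^2$, all but $O(M^{3/2})$ entries satisfy $|\Sigma_{ij}|\le M^{-1/4}$. ∎

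## III. Fisher Information of a Large Array

The following result makes no structural assumption on $\Sigma$.

**Theorem 1 (square law).** *If $\|v\|_\infty\le b$, then $cI\preceq J\preceq\Sigma^{-1}$ and*
$$\big\|\mathcal F_v-\tfrac12J\otimes J\big\|_{\rm HS}\le CM^{3/4}.\tag{7}$$

*Proof:* See Appendix B.

The norm of $J\otimes J$ is of order $M$, so the relative error is $O(M^{-1/4})$. In particular, the two quadratic forms agree within a factor $1\pm\delta$ on a subspace of codimension $O(M^{3/2}/\delta^2)$, in a space of dimension $M(M+1)/2$.

In this sense, a one-bit snapshot is worth an unquantized snapshot of $y$ in independent Gaussian noise of known covariance
$$\Xi=J^{-1}-\Sigma .$$
This additive noise model describes the full likelihood, with no linearization of the quantizer. For $\Sigma=I$ and $v=0$, we have $J=(2/\pi)I$ and recover the efficiency $(2/\pi)^2$.

## IV. Proposed Covariance Recovery Scheme

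Fix a working threshold $v$ with $\|v\|_\infty\le b$. The value $v=0$ is allowed. Let $\epsilon=M^{-1/4}$.

1. In the first $\lfloor\epsilon N\rfloor$ snapshots, set all thresholds to $1$. Compute the pairwise estimate $\Sigma_0$ of [1], [3], which matches the means and covariances of the bits. If it is undefined or not positive definite, use $I$.
2. In the other $N'$ snapshots, use the threshold $v$. Evaluate the function $u_0$ and the matrix $J_0$ in (2) at $\Sigma_0$, and return
$$\hat\Sigma=\Sigma_0+J_0^{-1}\Big(\frac1{N'}\sum_tu_0(x(t))u_0(x(t))^T-J_0\Big)J_0^{-1}.\tag{8}$$

This is one step of Fisher scoring, simplified by Theorem 1. It needs only means of truncated Gaussian vectors. Its schedule is $\nu_v=(1-\epsilon)\delta_v+\epsilon\delta_{\mathbf 1}$.

**Theorem 2.** *As $N\to\infty$, $\sqrt N(\hat\Sigma-\Sigma)$ converges in law to a centered Gaussian matrix $\Delta$. Both $\mathbb E\|\Delta\|_W^2$ and $R_W(\Sigma,\nu_v)$ equal*
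$$(\operatorname{tr}WJ^{-1})^2\big(1+O(M^{-1/4})\big).\tag{9}$$

*Proof:* See Appendix C.

## V. Threshold Selection

### A. Optimal Thresholds

Let $\Sigma=U\operatorname{diag}(\lambda_1,\dots,\lambda_M)U^T$, where $U$ is a Haar orthogonal matrix. The $\lambda_i\in[\kappa^{-1},\kappa]$ are deterministic, and their empirical distribution converges to a law $\mu$ with mean $s$. By conditioning on the spectrum, this covers proportionally many sources seen through an i.i.d. Gaussian channel in white noise.

For $t\in\mathbb R$, $0<\tau\le s$ and $Z\sim\mathcal N(0,1)$, define
$$e(t,\tau)=\mathbb E\,\eta\Big(\frac{t-\sqrt{s-\tau}\,Z}{\sqrt\tau}\Big),\qquad\xi(t,\tau)=\tau\Big(\frac1{e(t,\tau)}-1\Big).\tag{10}$$
Appendix D shows that the equation
$$\int\frac{\lambda}{\lambda+\xi(0,\tau)}\,d\mu(\lambda)=e(0,\tau)\tag{11}$$
has a unique solution $\tau_*\in(0,s]$. Put $\xi_*=\xi(0,\tau_*)$.

**Theorem 3.** *As $M\to\infty$,*
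$$\frac{\inf_\nu R_W(\Sigma,\nu)}{[\operatorname{tr}W(\Sigma+\xi_*I)]^2}\to1\quad\text{in probability}.\tag{12}$$
*The infimum is over all schedules on $\mathbb R^M$, and both $\nu$ and $W$ may depend on $\Sigma$. To the same accuracy, the denominator is a lower bound for the local risk of every feedback scheme, and it is attained by (8) with $v=0$. Moreover, $\xi_*\le(\pi/2-1)s$, with equality only if $\mu$ is a point mass.*

*Proof:* See Appendix D.

This resolves the conflict found in [1] for such arrays. The threshold should vary in time, but two values suffice, and the non-zero one is needed only in a vanishing fraction of the snapshots. One schedule is optimal for all spectra and all weights.

### B. Comparison with the Pairwise Approach

For $W=I$, the three leading terms are as follows.

| Data and method | $N\cdot\mathrm{MSE}/M^2$ |
|---|---|
| Unquantized | $s^2$ |
| One bit, best estimator and thresholds | $(s+\xi_*)^2$ |
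| One bit, pairwise, any schedule | at least $(\pi s/2)^2$ |

Pairwise processing is therefore strictly suboptimal unless $\mu$ is a point mass. The gap can approach the whole factor $\pi^2/4$. To see this, keep $s$ fixed and let $\mu$ concentrate near zero, as for strong sources that are few compared with the sensors. Then $\int\lambda/(\lambda+\xi)\,d\mu\to0$ for each $\xi>0$, so (11) forces $\tau_*\to0$. Since $e(0,\tau)$ is of order $\sqrt{\tau/s}$ for small $\tau$, we get $\xi_*\to0$.

### C. A Limit for All Receivers

In relative error, the factor $\pi^2/4$ can never be recovered. A *general receiver* applies $K$ comparators $\operatorname{sign}(a_k^Ty-v_k)$ to each snapshot. The combiner $a_k$ and threshold $v_k$ may depend on all earlier bits, including those of the same snapshot. Define its information $\mathcal F$ by (2)–(4), with $x$ the vector of its outputs.

**Theorem 4.** *There is an absolute constant $C$ such that, for every $\Sigma\succ0$ and every general receiver,*
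$$\operatorname{Tr}(\mathcal F_\infty^{-1}\mathcal F)\le\frac2{\pi^2}K^2+CK^{3/2}.\tag{13}$$
*For $K=M$, the average efficiency $\operatorname{Tr}(\mathcal F_\infty^{-1}\mathcal F)/\binom{M+1}2$ is thus at most $4/\pi^2+O(M^{-1/2})$. The local risk for $W=\Sigma^{-1}$ is at least $(\pi^2/4-O(M^{-1/2}))M^2$.*

*Proof:* See Appendix E.

The constant is sharp for every $\Sigma$. Whitening followed by zero thresholds makes the left side of (13) equal to $2M(M-1)/\pi^2$.

## VI. Conclusion

In a large array, the one-bit information for the covariance is the tensor square of the information for the mean. This gives the exact optimal error, an estimator that attains it, and, for uniformly random eigenvectors, the optimal thresholds.

The results concern real Gaussian signals and, like the analysis in [1], the limit of many snapshots. Theorems 1–3 need a bounded condition number. The square law allows a vanishing fraction of exceptional directions, so it does not determine the CRB for models with few parameters, such as directions of arrival. We do not claim that zero thresholds are optimal for every choice of eigenvectors.

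## Appendix A: Auxiliary Lemmas

Let $g=\Sigma^{-1/2}y$, and let $x_1,x_2,\dots$ be the outputs of a general receiver. Put $m_0=0$, $m_k=\mathbb E[g\mid x_{\le k}]$, $\delta_k=m_k-m_{k-1}$ and $p_k=\Pr\{x_k=1\mid x_{<k}\}$.

**Lemma 3.** *We have $\operatorname{Cov}(g\mid x_{\le k})\preceq I$ and, with an absolute constant $C$,*
$$\mathbb E[|\delta_k|^2\mid x_{<k}]\le\eta(Q^{-1}(p_k))\le\frac2\pi,\qquad\mathbb E[|\delta_k|^4\mid x_{<k}]\le C.\tag{14}$$

*Proof:* Condition on $x_{<k}$. If $p_k\in\{0,1\}$, then $\delta_k=0$. Otherwise let $t=Q^{-1}(p_k)$.

The vector $g$ is a standard Gaussian restricted to a convex set. For a unit vector $\theta$, the law of $\theta^Tg$ is therefore log-concave relative to $\mathcal N(0,1)$ [19]. By Caffarelli's theorem [21], it is the law of $\psi(Z)$ for a nondecreasing $1$-Lipschitz function $\psi$. This gives the covariance bound, here and after the next bit. It also gives
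$$\operatorname{Cov}(\theta^Tg,1_{x_k=1})\le\operatorname{Cov}(\psi(Z),1_{Z\ge t})\le\operatorname{Cov}(Z,1_{Z\ge t})=\phi(t).$$
The first step is rearrangement, and the second holds because $Z-\psi(Z)$ is nondecreasing in $Z$.

Thus $\delta_k$ takes the values $d/p_k$ and $-d/(1-p_k)$ for a vector $d$ with $|d|\le\phi(t)$. Both bounds follow, since $\phi^4(Q^{-3}+\Phi^{-3})$ is bounded. ∎

We need one consequence. Let $x,x'$ be the bits of the same $y$ at thresholds $v,v'$, with scores $u,u'$. Put $q=M^{-1}\sum_i\Pr\{x_i\ne x_i'\}$. Then, with $C$ depending only on $\kappa$,
$$\mathbb E|u-u'|^2\le CM\sqrt q.\tag{15}$$
Indeed, after $x$, reveal the bits of $x'$ one at a time. Since $\eta(Q^{-1}(p))\le C\min(p,1-p)^{1/2}$, Lemma 3 and Jensen's inequality show that the $i$th step contributes at most $C\Pr\{x_i\ne x_i'\}^{1/2}$. Hence $\mathbb E|\mathbb E[g\mid x,x']-\mathbb E[g\mid x]|^2\le CM\sqrt q$. The same holds with $x$ and $x'$ exchanged, which proves (15).

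From here through Appendix D, we multiply $y$ and the thresholds by $\sqrt{2\kappa}$, so that $2I\preceq\Sigma\preceq CI$. We write
$$y=z+w,\qquad z\sim\mathcal N(0,\Sigma-I),\quad w\sim\mathcal N(0,I),$$
with $z$ and $w$ independent. Given $z$, the bits are independent. By Jensen's inequality, $\mathbb E|u|^{2p}\le C_pM^p$ for every $v$ and every $p\ge1$.

**Lemma 4.** *For every function $f$ of $x$,*
$$\operatorname{Var}f\le C\,\mathbb E\operatorname{Var}(f\mid z).\tag{16}$$
*Let $\tilde x=x-\mathbb Ex$, and let $A$ be symmetric with zero diagonal. Then*
$$\operatorname{Var}(\theta^Tx+\tilde x^TA\tilde x)\le C(|\theta|^2+\|A\|_F^2).$$
*If $\|v\|_\infty\le b$, then $J\succeq cI$.*

*Proof:* The gradient of $\mathbb E[f\mid z]$ is $\operatorname{Cov}(f,w\mid z)$. Its squared length is at most $\operatorname{Var}(f\mid z)$ by Bessel's inequality. The Gaussian Poincaré inequality now gives (16).

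Let $d_if$ be the change in $f$ when $x_i$ goes from $-1$ to $1$. The Efron–Stein inequality given $z$ turns (16) into $\operatorname{Var}f\le C\sum_i\mathbb E(d_if)^2$. Linear $f$ gives $\operatorname{Cov}(x)\preceq CI$. For $f=\tilde x^TA\tilde x$ we have $d_if=4(A\tilde x)_i$, which gives the second claim. (A more general bound for such quadratic forms is [10, Thm. 4.1].)

Shifting the mean of $y$ along $\theta$ changes $\mathbb E\theta^Tx$ at the rate $\sum_i2\theta_i^2\phi(v_i/\sigma_i)/\sigma_i\ge c|\theta|^2$. The Cramér–Rao inequality then gives $\theta^TJ\theta\ge c|\theta|^2$. ∎

**Lemma 5.** *Let $\|v\|_\infty\le b$. There is a function $\beta(z)\ge0$ with $\mathbb E\beta^4\le CM^2$ such that, for every $1$-Lipschitz $h$ and every symmetric $A$ with $\|A\|\le1$,*
$$\operatorname{Var}(h(u)\mid z)\le C\beta,\qquad\operatorname{Var}h(u)\le C\sqrt M,\qquad\operatorname{Var}(u^TAu)\le CM^{3/2}.\tag{17}$$

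*Proof:* The law $P_x$ of $z$ given $x$ has density proportional to the $\mathcal N(0,\Sigma-I)$ density times $\prod_i\Phi(x_i(z_i-v_i))$. Its mean is $(\Sigma-I)u(x)$, and its negative log-density has Hessian at least $cI$.

The transport and logarithmic Sobolev inequalities for such a law [22] bound the squared Wasserstein distance, and hence the squared difference of the means, by the relative Fisher information. Therefore
$$|u(x)-u(x')|^2\le C\int\Big|\nabla\log\frac{dP_x}{dP_{x'}}\Big|^2dP_x\le C\sum_i\omega_i(x)1_{x_i\ne x_i'},\tag{18}$$
where $\omega_i(x)=1+\mathbb E[z_i^2\mid x]$. We used $\phi(t)/\Phi(t)\le1+|t|$. Put $\beta=\mathbb E[|\omega|^4\mid z]^{1/4}$. Jensen's inequality gives $\mathbb E\beta^4\le CM^2$.

Fix $z$. Let $f=h(u)$, let $m$ be its conditional median, and let $E=\{x:f(x)\le m\}$. Talagrand's convex distance
$$d(x)=\sup_{\alpha\ge0,\,|\alpha|\le1}\ \min_{x'\in E}\sum_i\alpha_i1_{x_i\ne x_i'}$$
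satisfies $\mathbb E[e^{d^2/4}\mid z]\le1/\Pr(E\mid z)\le2$, because the bits are independent [23]. By (18), $(f-m)_+^2\le C|\omega(x)|\,d(x)$. Treating $-f$ in the same way and using the Cauchy–Schwarz inequality, we obtain
$$\mathbb E[(f-m)^2\mid z]\le C\beta,\qquad\mathbb E[(f-m)^4\mid z]\le C\beta^2 .$$
This proves the first claim, and (16) gives the second.

For the third, we may assume $A\succeq0$ and take $f=|A^{1/2}u|$. Then
$$(f^2-m^2)^2\le2(f-m)^4+8m^2(f-m)^2,\qquad m^2\le2\mathbb E[|u|^2\mid z].$$
Hence $\mathbb E\operatorname{Var}(f^2\mid z)\le CM^{3/2}$, and (16) applies again. ∎

For $0\preceq A\preceq CI$, (3) gives $\|S\|_A\le u^TAu+C\sqrt M$. Consequently
$$\mathbb E\|S\|_A^2\le\mathbb E(u^TAu)^2+CM^{3/2},\qquad\mathbb E(u^TAu)^2\le(\operatorname{tr}AJ)^2+CM^{3/2}.\tag{19}$$
The first inequality holds for all $v$. The second holds for $\|v\|_\infty\le b$, by (17).

## Appendix B: Proof of Theorem 1

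The lower bound on $J$ is in Lemma 4, and the upper bound is Jensen's inequality. To prove (7), put
$$\bar u(z)=\mathbb E[u\mid z],\qquad\Gamma(z)=\operatorname{Cov}(u\mid z),\qquad G(z)=\nabla\bar u(z).$$
The function $\bar u$ is smooth and has bounded derivatives. Differentiating the Gaussian density of $w$ gives
$$G=\mathbb E[(u-\bar u)w^T\mid z],\qquad\partial_i\partial_j\bar u=\mathbb E[(u-\bar u)(w_iw_j-\delta_{ij})\mid z].$$
Since $\mathbb E[w\mid y]=\Sigma^{-1}y$, we have $\mathbb EG=J$. Bessel's inequality and Lemma 5 give
$$GG^T\preceq\Gamma,\qquad\sum_{i,j}|\partial_i\partial_j\bar u|^2\le2\operatorname{tr}\Gamma,\qquad\|\Gamma\|\le C\beta.\tag{20}$$
Also $\mathbb E(\operatorname{tr}\Gamma)^2\le\mathbb E|u|^4\le CM^2$.

For a fixed matrix-valued function $f(z)$, let $\mathcal Df[H]$ be the derivative of $\mathbb Ef(z)$ when $\Sigma$ moves in the direction $H$. By Price's theorem [24], it equals $\frac12\sum_{i,j}H_{ij}\mathbb E\,\partial_i\partial_jf$. It is also the covariance of $f$ with the score of $z$, whose variance is at most $\|H\|_F^2$ because $\Sigma-I\succeq I$. Hence
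$$\|(\mathcal Df)^*[A]\|_F^2\le\operatorname{Var}\langle A,f\rangle,\qquad\|\mathcal Df\|_{\rm HS}^2\le\mathbb E\|f\|_F^2.\tag{21}$$

Let $\mathcal T[H]$ be the derivative of $\mathbb E[uu^T]$ with the *function* $u(\cdot)$ held fixed. Thus $\mathcal T=\mathcal D(\bar u\bar u^T+\Gamma)$ and $\mathcal T[H]=\frac12\mathbb E[\langle H,S\rangle uu^T]$. By (3) and (4),
$$2\mathcal F_v=\mathcal T-\mathcal D(\mathbb E[V\mid z]).$$
The last term has squared norm at most $\mathbb E\|V\|_F^2\le CM$. It therefore suffices to prove
$$\|\mathcal T-J\otimes J\|_{\rm HS}^2\le CM^{3/2}.\tag{22}$$

With $\tilde G=G-J$, the product rule gives
$$\mathcal T[H]-JHJ=\mathcal D\Gamma[H]+\tfrac12(\mathcal L[H]+\mathcal L[H]^T)+\mathbb E[\tilde GH\tilde G^T],$$
where $\mathcal L[H]_{kl}=\mathbb E[\bar u_k\langle H,\nabla^2\bar u_l\rangle]$. We bound the three terms.

*First term.* By (20) and (21),
$$\|\mathcal D\Gamma\|_{\rm HS}^2\le\mathbb E[\|\Gamma\|\operatorname{tr}\Gamma]\le CM^{3/2}.$$

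*Second term.* Any scalar random variable $\psi$ satisfies $|\mathbb E[\bar u\psi]|^2\le\|J\|\,\mathbb E\psi^2$. Take $\psi=\partial_i\partial_j\bar u_l$ and sum over $i,j,l$. This gives $\|\mathcal L\|_{\rm HS}^2\le C\,\mathbb E\operatorname{tr}\Gamma\le CM$.

*Third term.* Its coefficients are the covariances of the entries of $G$. Let $\mathcal C$ be the $M^2\times M^2$ covariance matrix of these entries. The squared norm of the term is at most $\|\mathcal C\|_F^2\le\|\mathcal C\|\operatorname{tr}\mathcal C$, and $\operatorname{tr}\mathcal C\le\mathbb E\operatorname{tr}\Gamma\le CM$. It remains to show that, for every matrix $A$,
$$\operatorname{Var}\operatorname{tr}(AG)\le C\sqrt M\,\|A\|_F^2.\tag{23}$$

Assume $\|A\|_F=1$. Write $z=L\zeta$, with $L=(\Sigma-I)^{1/2}$ and $\zeta$ standard Gaussian. Put $X(\zeta)=L^{-1}A\bar u(L\zeta)$. Then $\nabla X=L^{-1}AGL$, so
$$\operatorname{tr}(AG)=\operatorname{div}X=\zeta^TX-(\zeta^TX-\operatorname{div}X).$$
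We have $\mathbb E|X|^2\le C$ and $\mathbb E\|\nabla X\|_F^2\le C\,\mathbb E\|G\|^2\le C\sqrt M$. Gaussian integration by parts gives
$$\mathbb E(\zeta^TX-\operatorname{div}X)^2=\mathbb E|X|^2+\mathbb E\operatorname{tr}[(\nabla X)^2]\le C\sqrt M .$$
The Poincaré inequality gives
$$\operatorname{Var}(\zeta^TX)\le2\mathbb E|X|^2+C\,\mathbb E\big[\beta\,|A^TL^{-1}\zeta|^2\big]\le C\sqrt M,$$
because $\mathbb E\beta^2\le CM$ and $\mathbb E|A^TL^{-1}\zeta|^4\le3$. This proves (23), hence (22) and the theorem. ∎

## Appendix C: Proof of Theorem 2

*The pilot.* Let $\Psi(\Sigma)$ list the means $\mathbb Ex_i$ and the covariances $\operatorname{Cov}(x_i,x_j)$, $i<j$, at the pilot threshold. The pilot $\Sigma_0$ inverts $\Psi$ at the empirical values.

In the direction $H$, the derivative of $\mathbb Ex_i$ is $H_{ii}$ times a factor that is at least $c$. The derivative of $\operatorname{Cov}(x_i,x_j)$ is
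$$4f_{ij}H_{ij}+O(|\Sigma_{ij}|)(|H_{ii}|+|H_{jj}|).$$
Here $f_{ij}\ge c$ is the density of $(y_i,y_j)$ at the thresholds [24]. The second term has this form because the covariance is smooth and vanishes identically at $\Sigma_{ij}=0$.

Since $\sum_j\Sigma_{ij}^2\le C$, it follows that $|d\Psi[H]|\ge c\|H\|_F$. By Lemma 4, the statistics $(x_i,\tilde x_i\tilde x_j)$ have covariance matrix at most $CI$. The delta method shows that $\sqrt N(\Sigma_0-\Sigma)$ converges to a centered Gaussian $\Delta_0$ whose covariance operator has norm at most $C/\epsilon$.

*The update.* For fixed $M$, the estimator (8) is a smooth function of the empirical frequencies near their limits. By the definition of $\mathcal T$,
$$\mathbb E_\Sigma[u_0u_0^T]-J_0=-\mathcal T[\Sigma_0-\Sigma]+o(\|\Sigma_0-\Sigma\|).$$
The delta method therefore gives
$$\Delta=J^{-1}\big(Y+J\Delta_0J-\mathcal T[\Delta_0]\big)J^{-1}.$$
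Here $Y$ is centered Gaussian and independent of $\Delta_0$, and its covariance is that of $uu^T$ divided by $1-\epsilon$. With $A=J^{-1}WJ^{-1}$, (19) and (22) yield
$$\mathbb E\|\Delta\|_W^2\le\frac{\mathbb E(u^TAu)^2}{1-\epsilon}+\frac{CM^{3/2}}\epsilon\le(\operatorname{tr}WJ^{-1})^2+CM^{7/4}.$$

*The lower bound.* At the exact frequencies of any $\Sigma'$ near $\Sigma$, the estimator returns $\Sigma'$. Its linearization is therefore locally unbiased, and $\mathbb E\|\Delta\|_W^2\ge R_W(\Sigma,\nu_v)$.

Apply Lemma 1 with $B=J^{-1}$. By (19), the denominator in (6) is at most $(\operatorname{tr}WJ^{-1})^2+CM^{3/2}+C\epsilon M^2$. Since $\operatorname{tr}WJ^{-1}$ is of order $M$, both quantities satisfy (9). ∎

## Appendix D: Proof of Theorem 3

### A. The Scalar Equation

A convolution of two symmetric unimodal functions is largest at the origin. Hence
$$e(t,\tau)\le e(0,\tau),\qquad\xi(t,\tau)\ge\xi(0,\tau).\tag{24}$$
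Also, $e(0,\tau)=\mathbb E\,\eta(\sqrt{s/\tau-1}\,Z)$ increases strictly from $0$ to $2/\pi$.

Next we show that $\xi(0,\tau)$ is strictly increasing. Observe a scalar $Y\sim\mathcal N(0,s)$ through its sign and through additive Gaussian noise of precision $\gamma=1/\tau-1/s$. Let $\vartheta$ be the resulting conditional variance. Then $\mathbb E\vartheta=\tau(1-e(0,\tau))$, so
$$\frac1{\xi(0,\tau)}=\frac1{\mathbb E\vartheta}-\frac1\tau .$$
The identity $d\,\mathbb E\vartheta/d\gamma=-\mathbb E\vartheta^2$ [25], applied given the sign, shows that this has $\gamma$-derivative $\mathbb E\vartheta^2/(\mathbb E\vartheta)^2-1$. The derivative is positive for $\gamma>0$, since $\vartheta$ is then not constant.

Consequently, the continuous function
$$\chi(\tau)=e(0,\tau)-\int\frac\lambda{\lambda+\xi(0,\tau)}\,d\mu(\lambda)$$
is strictly increasing, and it is negative near zero. At $\tau=s$ we have $\xi(0,s)=(\pi/2-1)s$. Jensen's inequality gives $\chi(s)\ge0$, strictly unless $\mu$ is a point mass. This proves the existence and uniqueness of $\tau_*$ and the last claim of the theorem.

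### B. The Equivalent Noise

**Lemma 6.** *For each $b$, there are deterministic diagonal matrices $D_v\succeq\xi_*I$, with $D_0=\xi_*I$, such that*
$$\sup_{\|v\|_\infty\le b}\|J_v^{-1}-\Sigma-D_v\|_F=o_P(\sqrt M).$$

*Proof:* By Theorem 1, $\Xi=J^{-1}-\Sigma$ satisfies $0\preceq\Xi\preceq CI$.

*Step 1: $\Xi$ is insensitive to $\Sigma$.* Let $u'$ be the score at a nearby $\Sigma'$, and keep $u$ and $G$ fixed. Then
$$\mathbb E_{\Sigma'}G=\mathbb E_{\Sigma'}[uw^T]=\mathbb E_{\Sigma'}[uu'^T].$$
Differentiating in the direction $H$ gives $\mathcal DG[H]=\mathcal T[H]+\mathbb E[u\dot u^T]$, where $\dot u$ is the derivative of $u'$. On the other hand, $dJ[H]=\mathcal T[H]+\mathbb E[u\dot u^T+\dot uu^T]$. Eliminating $\dot u$, we obtain
$$d\Xi[H]=J^{-1}\big(\mathcal T[H]-JHJ-\mathcal DG[H]-\mathcal DG[H]^T\big)J^{-1}.$$
It follows that, for every symmetric $A$ with $\|A\|\le1$,
$$\|d\Xi\|_{\rm HS}^2\le CM^{3/2},\qquad\|(d\Xi)^*[A]\|_F^2\le CM^{3/2}.\tag{25}$$
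The first bound uses (22) and $\|\mathcal DG\|_{\rm HS}^2\le\mathbb E\|G\|_F^2\le CM$. For the second, put $A'=J^{-1}AJ^{-1}$. By (21), the left side is at most a constant times
$$\operatorname{Var}(u^TA'u)+\|JA'J\|_F^2+\operatorname{Var}\operatorname{tr}(A'G),$$
and (17) and (23) apply.

*Step 2: $\Xi$ is nearly deterministic and diagonal.* We may take $U$ Haar on $SO(M)$ without changing the law of $\Sigma$. On this group, $\operatorname{Var}f\le(C/M)\mathbb E|\nabla f|^2$. Moreover, if $|\nabla f|\le L$, then $\Pr\{f\ge\mathbb Ef+t\}\le\exp(-cMt^2/L^2)$ [26]. The map $U\mapsto\Sigma$ is $C$-Lipschitz.

Let $\bar\Xi_v=\mathbb E\,\Xi_v$ and $f=\|\Xi_v-\bar\Xi_v\|_F^2/M$. Summing the variance inequality over the entries of $\Xi_v$ and using the first bound in (25) gives $\mathbb Ef\le CM^{-1/2}$. The second bound gives $|\nabla f|\le CM^{-1/4}$. Hence
$$\Pr\{f\ge CM^{-1/2}+t\}\le\exp(-cM^{3/2}t^2).$$

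Let $\ell=\lceil M^{1/4}\rceil$, and consider the grid of vectors whose entries are multiples of $b/\ell$ in $[-b,b]$. It has $\exp(O(M\log M))$ points. A union bound shows that $f\to0$ in probability, uniformly over the grid.

Rounding $v$ to the grid gives $q\le C/\ell$ in (15). The matrix $J$ then changes by at most $\mathbb E[|u-u'|(|u|+|u'|)]\le CMq^{1/4}$ in nuclear norm. Since $cI\preceq J\preceq CI$, the matrix $\Xi$ changes by $o(\sqrt M)$ in Frobenius norm. It is therefore enough to consider grid vectors.

For such a vector, $\bar\Xi_v$ is invariant under the permutations that preserve $v$. Its off-diagonal part thus coincides with that of a block-constant matrix of rank at most $2\ell+1$ and of bounded norm. The squared Frobenius norm of this part is $O(\ell)=o(M)$.

Let $D$ be the diagonal part of $\bar\Xi_v$. It remains to prove that, along every deterministic sequence of grid vectors,
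$$\sum_i(\xi_*-D_{ii})_+=o(M),\qquad\text{and}\qquad\sum_i|D_{ii}-\xi_*|=o(M)\ \text{ if }v=0.\tag{26}$$

*Step 3: one channel given the others.* Let $n=\lceil M^{3/4}\rceil$. Let $\mathsf E$ be the set of the last $n$ channels, and let $\mathsf O$ be its complement. Define $u^{\mathsf O}$ and $J^{\mathsf O}$ by (2), conditioning on $x_{\mathsf O}$ only. By Lemma 3, $J-J^{\mathsf O}$ is positive semidefinite with trace at most $Cn$. Hence $\|J-J^{\mathsf O}\|_F=o(\sqrt M)$. Put
$$\tau=\min\big\{s,\ n^{-1}\operatorname{tr}\mathbb E[\operatorname{Cov}(y_{\mathsf E}\mid x_{\mathsf O})]\big\}.$$
This is a function of $\Sigma$ with values in $[1,s]$. We claim that, in probability and uniformly over $i\in\mathsf O$,
$$J^{\mathsf O}_{ii}-\frac{e(v_i,\tau)}\tau\to0,\qquad(\Sigma J^{\mathsf O})_{ii}-e(v_i,\tau)\to0.\tag{27}$$

Fix $i$, and write $x^-=x_{\mathsf O\setminus i}$. Let $\varrho$ be the law of $y_i$ given $x^-$. Denote by $f$ its density, by $p$ its mass above $v_i$, and by $m_\pm$ its conditional means above and below $v_i$. Since $u_i^{\mathsf O}=-\partial_{v_i}\log\Pr(x_{\mathsf O})$, we have
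$$J^{\mathsf O}_{ii}=\mathbb E\frac{f(v_i)^2}{p(1-p)},\qquad(\Sigma J^{\mathsf O})_{ii}=\mathbb E[y_iu_i^{\mathsf O}]=\mathbb E[f(v_i)(m_+-m_-)].\tag{28}$$

The law $\varrho$ is a convolution with $\mathcal N(0,1)$ and has variance at most $C$. On the set of such laws, both integrands in (28) are weakly continuous, jointly with $v_i$. They are also bounded. The first is at most $2/\pi$, because it is a Fisher information for location, which is convex in the law. The square of the second is at most the first times the variance of $\varrho$.

For $\varrho=\mathcal N(a,\tau)$, the integrands equal $\eta(t)/\tau$ and $\eta(t)$, where $t=(v_i-a)/\sqrt\tau$. We now show that $\varrho$ is asymptotically of this form, by the random projection argument of [27].

Let $\mathsf B=\mathsf E\cup\{i\}$. An independent Haar rotation of the coordinates in $\mathsf B$ preserves the law of $\Sigma$. It leaves $x^-$ unchanged and replaces $y_i$ by $\theta^Ty_{\mathsf B}$, with $\theta$ uniform on the unit sphere. It also preserves
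$$s_i=\frac{\operatorname{tr}\Sigma_{\mathsf{BB}}}{n+1},\qquad\tau_i=\frac{\operatorname{tr}\mathbb E[\operatorname{Cov}(y_{\mathsf B}\mid x^-)]}{n+1}.$$
Here $s_i\to s$ in probability, and $\min\{s,\tau_i\}=\tau+O(1/n)$ by Lemma 3. By compactness, it suffices to treat a deterministic sequence of matrices $\Sigma$ along which $s_i\to s$ and both $\tau_i$ and $v_i$ converge. We write $\tau$ for the limit of $\tau_i$. The only remaining disorder is $\theta$.

Draw $y^1,\dots,y^r$ independently from the law of $y$ given $x^-$. Then, in probability,
$$\frac{(y^k_{\mathsf B})^Ty^l_{\mathsf B}}{n+1}\to s-\tau+\tau\,1_{k=l}.\tag{29}$$
For $k=l$, this holds because $y^k\sim\mathcal N(0,\Sigma)$. For $k\ne l$, put $m=\mathbb E[y_{\mathsf B}\mid x^-]$. Given $x^-$, the inner product has mean $|m|^2$ and variance at most $C(|m|^2+n)$. The length $|m|$ is a $C$-Lipschitz function of the score of the subarray $\mathsf O\setminus i$. Lemma 5 gives $\operatorname{Var}|m|\le C\sqrt M=o(n)$. Finally, $\mathbb E|m|^2=(n+1)(s_i-\tau_i)$. This proves (29).

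Make $r$ further draws in the same way from a second, independent snapshot. Their normalized inner products with the first group tend to zero. Now write $\theta$ as a normalized standard Gaussian vector. The $2r$ projections on $\theta$ converge in law to two independent Gaussian vectors, each with the covariance in (29).

This holds for every $r$. By the continuity of de Finetti's representation [28], the random laws $\varrho$ of the two snapshots converge jointly to two independent copies of $\mathcal N(\sqrt{s-\tau}\,Z,\tau)$. Each expectation in (28) is a function of $\theta$. Its mean therefore converges to the value in (27), and its second moment converges to the square of that value. This proves (27).

*Step 4: identification of $D$.* For bounded sequences, write $a_i\approx b_i$ if $M^{-1}\sum_i|a_i-b_i|\to0$ in probability. Let $R=(\Sigma+D)^{-1}$. Steps 2 and 3 give $\|J^{\mathsf O}-R\|_F=o_P(\sqrt M)$. Since $(\Sigma R)_{ii}=1-D_{ii}R_{ii}$, (27) yields
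$$R_{ii}\approx e(v_i,\tau)/\tau,\qquad1-D_{ii}R_{ii}\approx e(v_i,\tau).$$
As $e(v_i,\tau)\ge c$, it follows that
$$D_{ii}\approx\xi(v_i,\tau),\qquad1/R_{ii}-D_{ii}\approx\tau.\tag{30}$$
These relations persist if $D$ is replaced by $D'=\operatorname{diag}(\xi(v_i,\tau))$. By (24), $D'\succeq\xi_0I$, where $\xi_0=\xi(0,\tau)$.

The Schur complement formula gives
$$\frac1{[(\Sigma+D')^{-1}]_{ii}}-D'_{ii}=\Sigma_{ii}-\Sigma_{i,-i}(\Sigma_{-i,-i}+D'_{-i,-i})^{-1}\Sigma_{-i,i},$$
which is nondecreasing in $D'$. For Haar eigenvectors,
$$[(\Sigma+\xi I)^{-1}]_{ii}\approx r(\xi):=\int\frac{d\mu(\lambda)}{\lambda+\xi},$$
uniformly over bounded $\xi\ge0$. Therefore $\tau\ge1/r(\xi_0)-\xi_0-o_P(1)$. Equivalently,
$$\int\frac\lambda{\lambda+\xi_0}\,d\mu=1-\xi_0r(\xi_0)\le\frac\tau{\tau+\xi_0}+o_P(1)=e(0,\tau)+o_P(1).$$
Thus $\chi(\tau)\ge-o_P(1)$. It follows that $\tau\ge\tau_*-o_P(1)$ and $\xi_0\ge\xi_*-o_P(1)$.

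If $v=0$, then $D'=\xi_0I$ and the Schur complement comparison is an equality, so $\tau\to\tau_*$. Since $D$ is deterministic, (30) now gives (26). ∎

### C. Completion of the Proof

For $v=0$, Lemma 6 gives $\operatorname{tr}WJ^{-1}=\operatorname{tr}W(\Sigma+\xi_*I)+o_P(M)$. Theorem 2 then proves attainability.

For the lower bound, take $B=\Sigma+\xi_*I$ and $A=BWB$. Given any $v\in\mathbb R^M$, let $v'$ be obtained by clipping its entries to $[-b,b]$. In (15) we have $q\le e^{-cb^2}$. The Cauchy–Schwarz inequality and $\mathbb E|u|^6\le CM^3$ give
$$\mathbb E(u^TAu)^2\le\mathbb E(u'^TAu')^2+CM^2e^{-cb^2},$$
with constants independent of $b$.

By Lemma 6, uniformly in $v'$,
$$\operatorname{tr}AJ_{v'}\le\operatorname{tr}AB^{-1}+o_P(M)=\operatorname{tr}WB+o_P(M).$$
Insert these bounds in (19), and let first $M$ and then $b$ tend to infinity. We obtain
$$\sup_{v\in\mathbb R^M}\mathbb E\|S_v\|_A^2\le(\operatorname{tr}WB)^2+o_P(M^2).$$
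Lemma 1 gives the lower bound, both for schedules and for feedback schemes. ∎

## Appendix E: Proof of Theorem 4

Use the notation of Lemma 3, and let $P=I-\operatorname{Cov}(g\mid x)$. Then $0\preceq P\preceq I$ and $\mathbb E\operatorname{tr}P=\mathbb E|m_K|^2\le2K/\pi$. Since $m_K^TPm_K\ge0$,
$$2\operatorname{Tr}(\mathcal F_\infty^{-1}\mathcal F)=\mathbb E\|S\|_\Sigma^2=\mathbb E\|m_Km_K^T-P\|_F^2\le\mathbb E|m_K|^4+\frac{2K}\pi.\tag{31}$$

The sequence $m_k$ is a martingale, so
$$\mathbb E|m_k|^4-\mathbb E|m_{k-1}|^4=2\mathbb E\big[|m_{k-1}|^2|\delta_k|^2\big]+\mathbb E\big(2m_{k-1}^T\delta_k+|\delta_k|^2\big)^2 .$$
By (14), the first term on the right is at most $2(2/\pi)^2(k-1)$. Summing over $k$ gives
$$\mathbb E|m_K|^4\le\Big(\frac{2K}\pi\Big)^2+8\sum_k\mathbb E(m_{k-1}^T\delta_k)^2+CK.\tag{32}$$

Split the indices into consecutive blocks of length at most $\ell=\lceil\sqrt K\rceil$. For a block that starts after index $j$, orthogonality of the increments gives
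$$\sum_{k\in\text{block}}\mathbb E(m_j^T\delta_k)^2\le\mathbb E\big[m_j^T\operatorname{Cov}(g\mid x_{\le j})\,m_j\big]\le K.$$
For each $k$ in the block, (14) gives $\mathbb E[|m_{k-1}-m_j|^2|\delta_k|^2]\le\ell$. The sum in (32) is therefore at most $2K\lceil K/\ell\rceil+2K\ell\le CK^{3/2}$. Together with (31), this proves (13).

The bound holds at every $\Sigma'$, and for each snapshot given the earlier ones. Also, $\|\cdot\|_\Sigma/\|\cdot\|_{\Sigma'}\to1$ uniformly as $\Sigma'\to\Sigma$. The van Trees argument of Lemma 1 thus applies with $B=\Sigma$ and $W=\Sigma^{-1}$. For $K=M$, it bounds the local risk below by $M^4/[(2M/\pi)^2+CM^{3/2}]$. ∎
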